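# Data-Driven MPC with Optimally Placed Demonstrations: When Coverage Is Necessary, and Sharp Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory-based MPC policy of Pan, Castellano and Mallada retrieves the demonstration that minimizes stored value plus $\lambda$ times distance. Its guarantee requires data covering the $d$-dimensional state space, although the optimal input may depend on far fewer coordinates. We ask whether careful placement of the data can avoid this. We treat smooth, exponentially stable regulators with nonzero gain, the Euclidean distance, and $\lambda$ above the Lipschitz constant of the stored values. Two separate features of the method force the full dimension. For fixed finite $\lambda$, the value term makes the mean optimality gap of any $T$ trajectories at least of order $T^{-2/d}$. For every such $\lambda$, including $\infty$, storing whole trajectories makes coverage near the equilibrium necessary, provided the closed-loop Jacobian is invertible and a Kalman rank condition holds. For fixed finite $\lambda$ and a fixed offset in the relative error, tolerance $\mu$ needs $\Theta(\mu^{-d/2})$ trajectories. We also give conditions on the closed-loop poles under which a vanishing offset does or does not cost a logarithmic factor.

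## I. INTRODUCTION

Model Predictive Control (MPC) solves an optimization problem at every step, which can be too slow for fast systems. A common remedy is to do this work offline, through an explicit solution [4], set-membership approximation [5], or a neural network [6].

Memory-based policies simply store solved instances. Castellano et al. [2], [3] retrieve the stored state with the smallest sum of cost-to-go and weighted distance. Pan, Castellano and Mallada [1] extend this rule to non-expert trajectories generated by finite-horizon MPC. For relative error $\mu$ with offset $\eta$, their covering bound gives $O((\mu\eta)^{-d})$ trajectories. Their experiment shows errors far below the guarantee, and they leave the tightening of the bound open.

Coverage is a sufficient condition, and there is reason to doubt that it is necessary. A single-input linear feedback $u=Kx$ can be reproduced by nearest-neighbor lookup from samples on one line, in any dimension. This leads to two questions.

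1. If demonstrations can be placed at will, must they still cover the state space?
2. How many trajectories does the policy itself need, as opposed to its certificate?

To our knowledge, neither has been studied for this policy. The results in [1]–[3], [7], [8] give sufficient conditions. The lower bounds for imitation in [9], [10] concern constructed families of unknown problems, and those for max-plus expansions [13] concern approximation of the value function. For quantized policies, the rates in [11] depend on the input dimension, and elongated cells are known to improve piecewise constant approximation [12]. Thus a lower bound for one known problem cannot come from counting inputs. It must use the retrieval rule.

Let $K$ and $A$ be the Jacobians of the optimal feedback and the optimal closed loop at the equilibrium. For smooth, stable regulators with $K\ne0$ (Assumptions 1–3), the Euclidean distance, and $\lambda$ above the Lipschitz constant of the stored values, we make the following contributions.

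1. For fixed finite $\lambda$, every placement of $T$ trajectories has mean optimality gap at least $cT^{-2/d}$ (Theorem 2).
2. If $A$ is invertible and $(A,K^\top)$ is controllable, near-optimality implies coverage. The necessary and sufficient radii agree up to constants and a term of arbitrarily high order at the equilibrium (Theorems 1 and 3).
3. $O(\mu^{-d/2}\log(2/\eta))$ trajectories suffice. The logarithm disappears if $A$ is diagonalizable with eigenvalues of one nonzero modulus. It is necessary, for small $\mu$ and $\eta\le\mu^\alpha$, if the hypotheses of item 2 hold and two moduli differ (Theorem 4).
4. For linear problems with invertible $A$ and fixed $\eta$, we determine the exponent with and without each feature. When item 2 applies and $\operatorname{rank}K<d$, completing a good dataset to whole trajectories can worsen its error by an unbounded factor (Theorem 5 and Corollary 1).

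Section II gives the setting. Section III proves the converse results and states the sample complexity. Section IV treats linear problems.

## II. PRELIMINARIES

### A. Infinite-horizon optimal control problem

Let $\mathbb X\subset\mathbb R^d$ and $\mathbb U\subset\mathbb R^m$ be compact, with $0$ interior to $\mathbb X$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B_s$ for the closed ball of radius $s$ about $0$. The dynamics $f:\mathbb X\times\mathbb U\to\mathbb X$ are Lipschitz, the stage cost $l$ is continuous, and $\gamma\in(0,1)$. The optimal value is
$$J(x_0)=\min_{u_t\in\mathbb U}\ \sum_{t\ge0}\gamma^t l(x_t,u_t),\qquad x_{t+1}=f(x_t,u_t).$$
Let $\kappa$ be an optimal feedback and $G(x)=f(x,\kappa(x))$. The one-step loss of an input is
$$\Delta(x,u)=l(x,u)+\gamma J(f(x,u))-J(x)\ge0 .$$

**Assumption 1 (Quadratic costs).** There are $a,b>0$ with $l(x,u)\ge a|x|^2$ and $J(x)\le b|x|^2$.

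**Assumption 2 (Second-order regularity).** The functions $\sqrt{\Delta(\cdot,u)}$ are Lipschitz on $\mathbb X$, uniformly in $u$. On some ball $\mathbb B_{s_0}\subset\mathbb X$, the maps $\kappa$ and $G$ are $C^2$, and $\Delta(x,u)\ge a'|u-\kappa(x)|^2$ for all $u\in\mathbb U$, with $a'>0$. Moreover, $K:=\kappa'(0)\ne0$.

We put $A=G'(0)$ and define
$$\mathcal H=\operatorname{range}K^\top,\qquad \mathcal R=\mathcal H+A\mathcal H+\dots+A^{d-1}\mathcal H,$$
with dimensions $k=\dim\mathcal H$ and $r=\dim\mathcal R$. Then $1\le k\le r\le d$, and $r=d$ means that $(A,K^\top)$ is controllable.

### B. Goal of the paper

Let $J_\pi$ be the closed-loop cost of a policy $\pi$. Following [1], we call $\pi$ **$(\mu,\eta)$-optimal** if
$$J_\pi(x)-J(x)\le\mu\,(J(x)+\eta)\qquad\forall x\in\mathbb X.$$
Throughout, $\mu\in(0,1]$ and $\eta\in[0,1]$. We seek the least amount of data that achieves this. Telescoping along the closed loop gives the performance difference identity [14]:
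$$J_\pi(x_0)-J(x_0)=\sum_{t\ge0}\gamma^t\Delta(x_t,\pi(x_t))\ \ge\ \Delta(x_0,\pi(x_0)).\tag{1}$$

### C. Non-expert demonstrations

The demonstrator solves the $N$-step problem with a continuous terminal cost $0\le F\le J$. Its value is $J_N\le J$, its first input is $\kappa_N(x)$, and its predicted terminal state is $x_N^F(x)$. Put $G_N(x)=f(x,\kappa_N(x))$. The admissible horizons are $N_0\le N\le\infty$, where $N_0\ge1$ and $N=\infty$ denotes the expert $(J,\kappa,G)$.

**Assumption 3 (Regular, stable demonstrator).** There are $L,C_F>0$, $M\ge1$ and $\rho\in(0,1)$ such that, for all admissible $N$ and all $x,y\in\mathbb X$,
$$|J_N(x)-J_N(y)|\le L(|x|+|y|)|x-y|,\qquad |G_N^t(x)|\le M\rho^t|x|\quad(t\ge0),$$
and $J(x_N^F(x))\le C_FJ(x)$ for finite $N$.

Assumptions 1–3 are in force from now on. Let $L_J$ be a common Lipschitz constant of the $J_N$, and fix $\lambda_0>L_J$. Constants $c,C>0$ may change from line to line. They depend only on the problem and $\lambda_0$, and subscripts show any further dependence.

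**Remark 1.** The terminal bound is taken from [1]. Our smoothness and stability requirements are stronger than those in [1], but we do not need its condition $\gamma L_f<1$. Appendix I verifies the assumptions for a class of input-constrained linear-quadratic problems. The lower bounds use neither the terminal bound nor the Lipschitz condition on $\sqrt\Delta$.

## III. DATA-DRIVEN POLICY

### A. The policy and a sufficient coverage radius

A **$T$-trajectory dataset**, with $T\ge1$, consists of a horizon $N$ and a set
$$S=\{0\}\cup\{G_N^t(y_i):1\le i\le T,\ t\ge0\},$$
where each $y\in S$ is stored with $\kappa_N(y)$ and $J_N(y)$. These are the datasets of [1], with their limit point added. A **dataset** is any subset of such an $S$ that contains $0$. This includes $n$ isolated states together with $0$. Every dataset is compact and countable.

**Definition 1 (Nonparametric policy [1], [2]).** For $\lambda\in[\lambda_0,\infty]$, let
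$$p(x)\in\arg\min_{y\in S}\Big\{|x-y|+\frac{J_N(y)}{\lambda}\Big\},\qquad \pi(x)=\kappa_N(p(x)).$$
Ties are broken by a fixed enumeration of $S$. The case $\lambda=\infty$ is plain nearest-neighbor lookup.

Let $T_\lambda(\mu,\eta)$ be the least number of trajectories for which $\pi$ is $(\mu,\eta)$-optimal, over all placements and admissible horizons. Define $n_\lambda(\mu,\eta)$ in the same way for isolated states. Put
$$D(x)=\operatorname{dist}(x,S),\qquad g(x)=\min_{y\in S}\Big\{|x-y|+\frac{J_N(y)-J_N(x)}{\lambda}\Big\}.$$

**Lemma 1 (Retrieval).** The function $g$ is Lipschitz, and
$$cD(x)\le c|x-p(x)|\le g(x)\le2D(x),\qquad |x-p(x)|\le|x|.$$
Moreover, $p(y)=y$ on $S$, and $p(x')=p(x)$ for every $x'\in\mathbb X$ on the segment from $p(x)$ to $x$.

*Proof.* The first claims follow from $L_J/\lambda\le L_J/\lambda_0<1$, and they give $p(y)=y$ on $S$. Comparing with the candidate $0$ gives $|x-p(x)|\le|x|$.

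Let $y=p(x)$, let $x'\ne x$ lie on the segment, and let $y'=p(x')$. The score of $y'$ at $x$ is at most $|x-x'|$ plus its score at $x'$. This is at most the score of $y$ at $x$, which is minimal, so equality holds throughout. Hence $y$ and $y'$ lie on one ray from $x'$ and have equal scores there. It follows that $|y-y'|=|J_N(y)-J_N(y')|/\lambda$, which forces $y'=y$. ∎

Define the radius
$$h(s)=\sqrt{\mu(s^2+\eta)}.$$

**Theorem 1 (Sufficient coverage).** There is $c>0$ such that $\pi$ is $(\mu,\eta)$-optimal whenever $\gamma^N\le c\mu$ and $D(x)\le c\,h(|x|)$ on $\mathbb X$.

*Proof.* Following the $N$-step plan from $y$ and then acting optimally costs at most $J_N(y)+\gamma^NJ(x_N^F(y))$. Hence
$$\Delta(y,\kappa_N(y))\le C_F\gamma^NJ(y).\tag{2}$$
This is also true for $N=\infty$, where both sides vanish. Take $y=p(x)$, so that $|y|\le2|x|$. Assumption 2 and Lemma 1 give $\Delta(x,\pi(x))\le C(\gamma^N|x|^2+D(x)^2)$. For small $c$, therefore,
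$$\Delta(x,\pi(x))\le\frac{\mu}{1+\mu}\min\{a,1-\gamma\}\,(|x|^2+\eta).\tag{3}$$
By (1) and $l\ge a|x|^2$, inequality (3) implies $J_\pi-J\le\frac{\mu}{1+\mu}(J_\pi+\eta)$. This rearranges to the claim. ∎

The square root in $h$ reflects the familiar fact that cost is quadratic in the input error. The main work lies in the converse results.

### B. A lower bound from the value term

**Theorem 2 (Mean optimality gap).** Let $\lambda<\infty$. Every dataset contained in a $T$-trajectory dataset satisfies
$$\int_{\mathbb X}\big(J_\pi(x)-J(x)\big)\,dx\ \ge\ c_\lambda T^{-2/d}.$$
This remains true if the stored inputs are replaced by arbitrary elements of $\mathbb U$.

The gradient of the envelope $W(x)=\min_{y\in S}\{J_N(y)+\lambda|x-y|\}$ points from the retrieved sample to the query. Since $W$ must rise along curves on which the optimal input changes, the retrieval error cannot stay parallel to the level sets of that input.

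*Proof.* **Step 1. A set of biased queries.** Choose a component $\phi$ of $\kappa$ with $\nabla\phi(0)\neq0$. Put $E=\nabla\phi/|\nabla\phi|$ near $0$, and $e=E(0)$. Let $\Psi(z,t)$ be the time-$t$ flow of $E$ from $z\in e^\perp$. The derivative of $\Psi$ at $(0,0)$ is an isometry. For all small $\zeta>0$, the following therefore hold:

- On $\{|z|\le\zeta,\ 0\le t\le\zeta\}$, the map $\Psi$ is injective, has Jacobian at least $1/2$, and takes values in $\mathbb B_{2\zeta}$.
- On $\mathbb B_{2\zeta}$, we have $\langle e,E\rangle\ge1/2$ and $|\nabla\phi|\ge|\nabla\phi(0)|/2$. In particular, $|\Psi(z,\zeta)|\ge\zeta/2$.

We also require $4\zeta\le s_0$ and $a\zeta\le8\lambda_0$. Put $\omega=a\zeta^2/4$ and $\beta=\omega/(4\lambda\zeta)$, and write $\ell(x)=|x-p(x)|$. Let $\mathcal E$ be the set of $x\notin S$ in the image of $\Psi$ such that
$$\omega/2\le W(x)\le\omega,\qquad \langle E(x),x-p(x)\rangle\ge\beta\,\ell(x).$$

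Since $W=J_N+\lambda g$ and $0\in S$, we have $a|x|^2\le W(x)\le\lambda|x|$. Fix $|z|\le\omega/(2\lambda)$. Along its flow line, $W$ starts at or below $\omega/2$ and ends at or above $\omega$. So there is a time interval on which $W$ rises by $\omega/2$ while staying in $[\omega/2,\omega]$.

Outside the countable set $S$, keeping the candidate $p(x)$ fixed bounds the upper right derivative of $W$ along the flow by
$$\lambda\langle E(x),x-p(x)\rangle/\ell(x).$$
On our interval, this is at most $\lambda$ in $\mathcal E$ and at most $\lambda\beta$ outside it. If $t_z$ is the time spent in $\mathcal E$, then $\omega/2\le\lambda t_z+\lambda\beta\zeta$. Hence $t_z\ge\omega/(4\lambda)$. Integrating in $z$ gives $\operatorname{vol}\mathcal E\ge c_\lambda$.

**Step 2. Bias produces loss.** For $x\in\mathcal E$, let $x'=(x+p(x))/2$. We have $\ell(x)\le\omega/\lambda=4\beta\zeta$. Taylor's formula gives
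$$\phi(x)-\phi(x')\ge\tfrac14|\nabla\phi(0)|\beta\ell-C\ell^2\ge\beta\ell\big(\tfrac14|\nabla\phi(0)|-4C\zeta\big).$$
Here $C$ does not depend on $\zeta$. We now fix $\zeta$ so small that the last bracket is positive. By Lemma 1, $x$ and $x'$ receive the same input, so Assumption 2 gives
$$\Delta(x,\pi(x))+\Delta(x',\pi(x'))\ge c_\lambda\,\ell(x)^2.$$
The map $x\mapsto x'$ is injective, since $x=2x'-p(x')$. On each of the countably many cells of $p$, it is a homothety of ratio $1/2$. Integrating and using (1),
$$(1+2^d)\int_{\mathbb X}(J_\pi-J)\,dx\ge c_\lambda\int_{\mathcal E}\ell(x)^2\,dx.\tag{4}$$

**Step 3. Counting.** This step is the volume argument of quantization theory [16]. If $x\in\mathcal E$ and $\ell(x)\le\omega/(4\lambda)$, then
$$b|p(x)|^2\ge J_N(p(x))=W(x)-\lambda\ell(x)\ge\omega/4.$$
By exponential stability, at most $CT$ stored states are this far from $0$. For $\ell_0\le\omega/(4\lambda)$, the set $\{x\in\mathcal E:\ell(x)\le\ell_0\}$ thus has volume at most $CT\ell_0^d$. For a small enough $\ell_0=c_\lambda T^{-1/d}$, this is at most half of $\operatorname{vol}\mathcal E$. Substituting in (4) completes the proof. ∎

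**Remark 2 (Choice of norm).** Any inner-product norm reduces to the Euclidean one by a change of coordinates. Theorem 2 does not extend to all norms. Consider a decoupled planar problem on a box, with the input acting only on $x_1$, and store data on the $x_1$-axis. Under the $\ell_1$ distance, retrieval ignores $x_2$. The problem is then scalar, and $O(\mu^{-1/2})$ trajectories suffice for fixed $\eta>0$.

### C. Necessary coverage for whole trajectories

The constant in Theorem 2 degenerates as $\lambda\to\infty$. The second obstruction does not. It comes from the requirement in [1] that the successor of every stored state is also stored.

**Theorem 3 (Necessary coverage).** Suppose that $A$ is invertible and $r=d$. For every $q\ge2$ there is $C_q$ such that, for all $\lambda\in[\lambda_0,\infty]$, every $(\mu,\eta)$-optimal trajectory dataset satisfies
$$D(x)\le C_q\big(h(|x|)+|x|^q\big)\qquad\forall x\in\mathbb X.$$

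Apart from constants and the term $|x|^q$, this is the condition of Theorem 1. Accuracy of the inputs forces the data to spread in the directions $\mathcal H$. The dynamics then carry these directions through all of $\mathcal R$. Two lemmas make this precise.

**Lemma 2 (Input accuracy).** Suppose that $\pi$ is $(\mu,\eta)$-optimal and $s\le s_0/2$. For $x\in\mathbb B_s$ and $y\in S\cap\mathbb B_s$, each of
$$|\pi(x)-\kappa(x)|,\qquad|\kappa(x)-\kappa(p(x))|,\qquad|G_N(y)-G(y)|$$
is at most $Ch(s)$.

*Proof.* By (1) and Assumptions 1 and 2, $|\pi(z)-\kappa(z)|\le Ch(|z|)$ on $\mathbb B_{s_0}$. Apply this at $x$ and at $p(x)\in\mathbb B_{2s}$, which receive the same input. This gives the first two bounds. The third follows because $\pi(y)=\kappa_N(y)$ and $f$ is Lipschitz. ∎

**Lemma 3 (Propagation).** There is $s_1>0$ with the following property. Take a $(\mu,\eta)$-optimal trajectory dataset, and let $0<s\le s_1$ and $h=h(s)$. If $y\in S$, $v\in\mathcal R$ and $|y|+|v|\le s$, then
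$$D\big(G^d(y+v)\big)\le C\big(h+\sqrt{h|v|}+s|v|\big).\tag{5}$$
If $\lambda=\infty$ and $\kappa,G$ are linear near $0$, the term $s|v|$ can be omitted.

*Proof.* **Step 1. Moving along $\mathcal H$.** Let $x,x+w\in\mathbb B_s$ with $0\ne w\in\mathcal H$. Put $e=w/|w|$ and $\tau=\sqrt{h|w|}$. For $z\in\mathbb B_s$, Lemma 2 and Taylor's formula give $|K(z-p(z))|\le C(h+s|z-p(z)|)$. Since $e=K^\top\xi$ with $|\xi|\le C$,
$$|\langle e,z-p(z)\rangle|\le C\big(h+s|z-p(z)|\big).$$
Wherever $g(z)>\tau$, Lemma 1 gives $|z-p(z)|>\tau/2$. At such points of the segment from $x$ to $x+w$, the upper right derivative of $g$ in the direction $e$ is at most
$$\frac{\langle e,z-p(z)\rangle}{|z-p(z)|}+\frac{2Ls}{\lambda}\le C\Big(\frac h\tau+s\Big).$$
Integrate from the last point of the segment at which $g\le\tau$, or from $x$ if there is none. This gives $g(x+w)\le\max\{g(x),\tau\}+C(\tau+s|w|)$. By Lemma 1,
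$$D(x+w)\le C\big(D(x)+\sqrt{h|w|}+s|w|\big).\tag{6}$$

**Step 2. Moving along the dynamics.** Let $x\in\mathbb B_s$, and let $y'\in S$ be nearest to $x$. Then $|y'|\le2s$ and $G_N(y')\in S$. Lemma 2 gives
$$D(G(x))\le|G(x)-G_N(y')|\le C(D(x)+h).\tag{7}$$

**Step 3. Steering.** By the Cayley–Hamilton theorem, $\mathcal R$ is $A$-invariant. Hence we can write
$$A^dv=\sum_{j=1}^dA^{d-j}w_j,\qquad w_j\in\mathcal H,\quad|w_j|\le C|v|.$$
Put $y_0=y$ and $y_j=G(y_{j-1})+w_j$. All points involved lie in $\mathbb B_{Cs}$, and $h(Cs)\le Ch$. Starting from $D(y_0)=0$ and alternating (7) and (6), we bound $D(y_d)$ by the right side of (5).

The errors $\varepsilon_j=y_j-G^j(y+v)$ satisfy $\varepsilon_0=-v$ and
$$\varepsilon_j=A\varepsilon_{j-1}+w_j+O(s|\varepsilon_{j-1}|).$$
By the choice of the $w_j$, this yields $|\varepsilon_d|\le Cs|v|$, and (5) follows. Every term of the form $s|v|$ arose from $J_N/\lambda$ or from a Taylor remainder, which proves the last claim. ∎

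*Proof of Theorem 3.* Let $\bar D(s)=\max_{\mathbb B_s}D$, so that $\bar D(s)\le s$. Since $A$ is invertible, there is $\Gamma\ge2$ such that, for small $s$, each $x\in\mathbb B_s$ equals $G^d(z)$ for some $z\in\mathbb B_{\Gamma s}$. Take $y\in S$ nearest to $z$, and put $v=z-y\in\mathcal R=\mathbb R^d$. Then $|y|+|v|\le3\Gamma s$, and Lemma 3 gives
$$\bar D(s)\le C\Big(h(s)+\sqrt{h(s)\bar D(\Gamma s)}+s\bar D(\Gamma s)\Big).$$
By Young's inequality, there is $s_q>0$ such that
$$\bar D(s)\le\Gamma^{-q}\bar D(\Gamma s)+C_qh(s)\qquad(s\le s_q).$$
Iterate up to the first $j$ with $\Gamma^js>s_q$, using $h(\Gamma^is)\le\Gamma^ih(s)$. We obtain
$$\bar D(s)\le C_qh(s)\sum_{i\ge0}\Gamma^{(1-q)i}+\Gamma^{-qj}\Gamma s_q\le2C_qh(s)+\Gamma s_q\,(s/s_q)^q.$$
This proves the claim for $|x|\le s_q$. For larger $|x|$, use $D(x)\le|x|\le s_q^{1-q}|x|^q$. ∎

### D. Sample complexity

**Theorem 4 (Number of trajectories).** Let $\mu,\eta\in(0,1]$ and $\lambda\in[\lambda_0,\infty]$.

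**(a)** We have $T_\lambda(\mu,\eta)\le C\mu^{-d/2}\log(2/\eta)$, using any admissible horizon with $\gamma^N\le c\mu$. If $\lambda<\infty$, then $T_\lambda(\mu,\eta)\ge c_\lambda\mu^{-d/2}$. Both bounds also hold for $n_\lambda$.

**(b)** Suppose that $A$ is diagonalizable over $\mathbb C$ and all its eigenvalues have the same nonzero modulus. Then $T_\lambda(\mu,0)\le C\mu^{-d/2}$, using expert trajectories. For $\eta>0$, the same initial states work with every sufficiently long finite horizon.

**(c)** Suppose that $A$ is invertible and $r=d$. Then $T_\lambda(\mu,\eta)\ge c_\epsilon\mu^{-d/2+\epsilon}$ for every $\epsilon>0$.

**(d)** Suppose, in addition to the hypotheses of (c), that $A$ has two eigenvalues of different moduli. For each $\alpha>0$ there is $\mu_\alpha>0$ such that
$$T_\lambda(\mu,\eta)\ge c_\alpha\,\mu^{-d/2}\log(2/\eta)\qquad\text{if }\mu\le\mu_\alpha\text{ and }\eta\le\mu^\alpha.$$
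In particular, $T_\lambda(\mu,0)=\infty$ for all small $\mu$.

The proof is in Appendix II. In the plane, parts (b) and (d) have a simple reading. With nonreal closed-loop poles, finitely many expert trajectories give a purely relative guarantee at every scale. With real poles of different nonzero moduli and $r=2$, no finite number does so once $\mu$ is small.

## IV. LINEAR PROBLEMS

We call a problem **linear** if $\mathbb X$ is a ball about $0$ and, on $\mathbb X\times\mathbb U$,
$$\kappa(x)=Kx,\qquad G(x)=Ax,\qquad\Delta(x,u)\le C|u-Kx|^2.$$
For such problems the effects of the two features can be separated exactly.

**Theorem 5 (Three exponents).** Consider a linear problem with invertible $A$, and fix $\eta\in(0,1]$. As $\mu\to0$, the least amount of data is as follows.

| | Isolated states, $n_\lambda$ | Whole trajectories, $T_\lambda$ |
|---|---|---|
| $\lambda=\infty$ | $\Theta(\mu^{-k/2})$ | $\mu^{-r/2+o(1)}$ |
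| fixed finite $\lambda\ge\lambda_0$ | $\Theta(\mu^{-d/2})$ | $\Theta(\mu^{-d/2})$ |

The upper bounds in the first row use expert data and hold for every $\lambda\ge C/\sqrt\mu$.

The proof is in Appendix III. The theorem shows that the rank condition in Theorem 3 cannot be dropped. It also shows that correct additional data can be harmful.

**Corollary 1 (Adding successors).** In the setting of Theorem 5, suppose that $k<r=d$ and $\lambda\ge C/\sqrt\mu$. There is a $(\mu,\eta)$-optimal set of isolated expert states whose relative error, with the same offset, becomes at least $\mu^{k/d+o(1)}$ when all their successors are added.

*Proof.* Take the $O(\mu^{-k/2})$ states from Theorem 5. If the completed dataset has relative error $\mu'\le1$, Theorem 4(c) gives $c_\epsilon(\mu')^{-d/2+\epsilon}\le C_\eta\mu^{-k/2}$ for every $\epsilon>0$. ∎

The upper envelope of the stored values can only decrease when the successors are added. This is consistent with [1], whose certificate applies only to the completed dataset.

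**Example.** Let $d\ge2$, $\mathbb X=\mathbb B_1$, $\mathbb U=[-1,1]$, $F=0$ and $\gamma>1/4$. Take
$$f(x,u)=A_0x+\epsilon\mathbf 1u,\qquad l(x,u)=|x|^2+u^2,$$
where $A_0$ is diagonal with distinct entries in $(0,1/2]$. For small $\epsilon>0$, Appendix I applies, $K\mathbb X\subset\mathbb U$, and the problem is linear.

As $\epsilon\to0$, we have $A\to A_0$ and $K/\epsilon\to-\gamma\mathbf 1^\top P_0A_0$, where $P_0=(I-\gamma A_0^2)^{-1}$. The latter limit has no zero entry, so a Vandermonde determinant shows that $r=d$ for small $\epsilon$. Also $k=1$, and the poles have distinct nonzero moduli.

For $d=6$ and fixed $\eta$, plain lookup needs order $\mu^{-1/2}$ isolated states. Introducing either a fixed value term or whole trajectories raises the exponent from $1/2$ to $3$.

## V. CONCLUSION

For smooth, stable regulators and the Euclidean distance, the two ingredients behind the certificate in [1] also constrain the true performance of the policy. A fixed value term forces the exponent $d/2$. Whole trajectories force it as well, under invertibility and a Kalman rank condition. The exponent is attained, and under those conditions the closed-loop poles govern the cost of a vanishing offset.

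Some cases remain open. We do not decide whether the logarithm is needed when the hypotheses of both Theorem 4(b) and 4(d) fail, as for a single Jordan block. We also do not decide it when $\eta\to0$ more slowly than every power of $\mu$. In these cases, for fixed finite $\lambda$, our bounds differ by the factor $\log(2/\eta)$.

## APPENDIX I: VERIFICATION OF ASSUMPTIONS 1–3

Let $f(x,u)=A_0x+Bu$ with $A_0$ Schur stable. Let $l=x^\top Qx+u^\top Ru$ with $Q,R\succ0$, and let $F=0$. Suppose that $\mathbb U$ is convex with $0$ in its interior, and that $A_0\mathbb X+B\mathbb U\subset\mathbb X$. Put
$$a=\lambda_{\min}(Q),\qquad b=\Big\|\sum_{t\ge0}(A_0^t)^\top QA_0^t\Big\|.$$
Assume that $\gamma>1-a/b$ and that the unconstrained discounted LQR gain $K$ is nonzero. The zero input gives $J\le b|x|^2$, so Assumption 1 holds.

*Regularity.* Each $J_N$ is defined and convex on $\mathbb R^d$. The function $J_N-b|x|^2$ is concave, being a minimum of concave functions. Hence $\nabla J_N$ exists, is $2b$-Lipschitz, and vanishes at $0$. This gives the first bound in Assumption 3.

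Each $\Delta(\cdot,u)$ is nonnegative on $\mathbb R^d$, with a uniformly Lipschitz gradient. Therefore $|\nabla_x\Delta|^2\le C\Delta$, and $\sqrt\Delta$ is uniformly Lipschitz in $x$. Strong convexity in $u$ gives the lower bound on $\Delta$.

*Terminal bound.* We use relaxed dynamic programming [17]. Along an optimal $N$-step plan,
$$\gamma J_{N-t-1}(x_{t+1})\le(1-a/b)J_{N-t}(x_t).$$
So $J_{N-t}(x_t)$ is nonincreasing, and $l(x_{N-1},u_{N-1})\le J(x_0)$. Thus $J(x_N)\le C_FJ(x_0)$, and (2) holds.

*Stability.* By (2), $\gamma J(G_N(x))\le(1-a/b+C_F\gamma^N)J(x)$. For large $N_0$, this gives exponential stability uniformly in $N\ge N_0$. The same argument shows that the unconstrained LQR loop is stable. It is therefore feasible, and optimal, from all states near $0$. Hence $\kappa(x)=Kx$ there.

## APPENDIX II: PROOF OF THEOREM 4

**Part (a).** We use geometrically growing cells, as in logarithmic quantization [15]. Choose a $c\sqrt{\mu\eta}$-net of $\mathbb X\cap\mathbb B_{\sqrt\eta}$. For each $s=2^j\sqrt\eta$ with $j\ge0$, choose a $c\sqrt\mu\,s$-net of $\mathbb X\cap\{s<|x|\le2s\}$. Each net needs $O(\mu^{-d/2})$ points, and $O(\log(2/\eta))$ of these sets are nonempty. Theorem 1 applies to these states, with or without their successors.

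For the lower bound, $(\mu,\eta)$-optimality gives $\int_{\mathbb X}(J_\pi-J)\,dx\le C\mu$. Now apply Theorem 2.

**Part (b).** This is a bounded-distortion argument. There is a norm with $\|Ax\|=\sigma\|x\|$, where $0<\sigma\le\rho<1$. For small $s_2$ and $\|x\|,\|x'\|\le s\le s_2$,
$$\sigma e^{-Cs}\|x-x'\|\le\|G(x)-G(x')\|\le\sigma e^{Cs}\|x-x'\|.$$
Choose $s_2$ with $\sigma e^{Cs_2}<1$. The ball $\mathcal B=\{\|x\|\le s_2\}$ is then invariant, and norms along its orbits decay geometrically. Multiplying the inequalities along two orbits gives
$$c\sigma^t\|x-x'\|\le\|G^t(x)-G^t(x')\|\le C\sigma^t\|x-x'\|\qquad(x,x'\in\mathcal B,\ t\ge0).\tag{8}$$

By the inverse function theorem, there is $s_3\in(0,s_2)$ such that every $x$ with $\|x\|\le s_3$ has a preimage in $\mathcal B$. Taking a preimage increases the norm by at least a fixed factor greater than one. So each such $x\ne0$ equals $G^t(z)$ for some $t$ and some $z\in\mathcal B$ with $\|z\|>s_3$.

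Start expert trajectories from an $\epsilon$-net of $\mathbb X$ and an $\epsilon$-net of $\mathcal B$. By (8), $D(x)\le C\sigma^t\epsilon$ and $\|x\|\ge c\sigma^ts_3$. Hence $D(x)\le C\epsilon|x|$ for $\|x\|\le s_3$. The net of $\mathbb X$ gives the same bound elsewhere. Theorem 1 applies with $\eta=0$ and $\epsilon=c\sqrt\mu$, and we have used $O(\mu^{-d/2})$ trajectories.

By (2) and Assumption 2, $G_N\to G$ uniformly on $\mathbb B_{s_0}$. Take $s_2$ small enough that $M\mathcal B\subset\mathbb B_{s_0}$. Uniform exponential stability then gives $G_N^t\to G^t$ on $\mathcal B$, uniformly in $t$. Thus $D(x)\le C\epsilon|x|+o(1)$ uniformly as $N\to\infty$, which suffices when $\eta>0$.

**Part (c).** It is enough to treat small $\mu$. Fix $q\ge2$ and put $s=\mu^{1/(2q)}$. Theorem 3 gives $D\le C_q\sqrt\mu\le s/4$ on $\{s/2\le|x|\le s\}$. By volume comparison, at least $c_q(s/\sqrt\mu)^d$ stored states lie in $\{s/4\le|x|\le2s\}$. By exponential stability, each trajectory has at most $C$ states there. Hence $T\ge c_q\mu^{-(1-1/q)d/2}$, and $q$ is arbitrary.

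**Part (d).** *Step 1. A region that each trajectory visits at most once.* We use an invariant cone. Split $x=x_1+x_2$ along the $A$-invariant subspaces belonging to the eigenvalues of largest modulus and to the remaining eigenvalues. There are norms and numbers $\sigma_1>\sigma_2>0$ with
$$\|Ax_1\|\ge\sigma_1\|x_1\|,\qquad\|Ax_2\|\le\sigma_2\|x_2\|.$$
Define the slope $\theta(x)=\|x_2\|/\|x_1\|$. There are $\theta_*\in(0,1)$ and $\tau>0$ such that
$$\theta(y)\le1\ \text{ and }\ |y'-Ay|\le\tau|y|\quad\Longrightarrow\quad\theta(y')\le\theta_*.$$
For a stored $y$ with $\sqrt\eta\le|y|\le s_4$, Lemma 2 gives $|G_N(y)-Ay|\le C(\sqrt\mu+s_4)|y|$. Fix $s_4$ and restrict $\mu$ so that this is at most $\tau|y|$. Put
$$\mathcal W=\{x:\theta_*<\theta(x)<1,\ \ M\sqrt\eta<|x|<s_4/M\}.$$
After visiting $\mathcal W$, a stored trajectory stays in $\mathbb B_{s_4}$. Its later slopes are at most $\theta_*$ until it enters $\mathbb B_{\sqrt\eta}$, and from then on it stays in $\mathbb B_{M\sqrt\eta}$. It therefore never returns to $\mathcal W$, so $T\ge\#(S\cap\mathcal W)$.

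*Step 2. Counting.* Choose a unit vector $x_*$ and $0<\zeta\le1/8$ such that $x_*+\mathbb B_{2\zeta}$ lies in the open cone $\{\theta_*<\theta<1\}$. Let $s$ range over the powers of two in $[2M\sqrt\eta,\ \eta^{1/4}]$. For small $\mu$, there are at least $c\log(2/\eta)$ such values. The balls $s(x_*+\mathbb B_{2\zeta})$ are disjoint and lie in $\mathcal W$.

Take $q=2+2/\alpha$, so that $s^{q-1}\le\eta^{1/(2\alpha)}\le\sqrt\mu$. For small $\mu$, Theorem 3 gives
$$D\le C_\alpha\sqrt\mu\,s\le\zeta s\qquad\text{on }s(x_*+\mathbb B_\zeta).$$
By volume comparison, each of the larger balls contains at least $c_\alpha\mu^{-d/2}$ stored states. Summing over $s$ proves the bound. A $(\mu,0)$-optimal policy is $(\mu,\eta)$-optimal for every $\eta>0$, so letting $\eta\to0$ gives the last claim. ∎

## APPENDIX III: PROOF OF THEOREM 5

The second row of the table is Theorem 4(a).

**Part 1. Upper bounds in the first row.** Let $\mathcal V=\mathcal H$ for isolated states and $\mathcal V=\mathcal R$ for trajectories. Place the nets of Appendix II(a) in $\mathbb X\cap\mathcal V$, and use the expert. This takes $O_\eta(\mu^{-\dim\mathcal V/2})$ points. In both cases $S\subset\mathcal V$, since $\mathcal R$ is $A$-invariant.

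Fix $x\in\mathbb X$, and let $\xi\in\mathbb X$ be its orthogonal projection onto $\mathcal V$. Then $K\xi=Kx$. Let $y=p(x)$, and let $y'\in S$ be nearest to $\xi$, hence also nearest to $x$. Both $y$ and $y'$ lie within $|x|$ of $x$. Comparing their scores,
$$|x-y|-|x-y'|\le\frac{4L|x|}{\lambda}\big(|\xi-y|+|\xi-y'|\big).$$
Multiply by $|x-y|+|x-y'|\le2|x|$ and use Pythagoras' theorem. This gives
$$|\xi-y|\le|\xi-y'|+8L|x|^2/\lambda.$$
For fine enough nets and $\lambda\ge C/\sqrt\mu$, the right side is an arbitrarily small multiple of $h(|x|)$. Since $\Delta(x,\pi(x))\le C|\xi-y|^2$, inequality (3) holds. Hence $\pi$ is $(\mu,\eta)$-optimal.

**Part 2. Lower bound on $n_\infty$.** By Lemma 2, every point of the $k$-dimensional ellipsoid $K\mathbb B_{s_0/2}$ is within $C\sqrt\mu$ of a stored input. This requires at least $c\mu^{-k/2}$ inputs.

**Part 3. Lower bound on $T_\infty$.** Put $\delta=\sqrt\mu$, so that $h(s_1)\le C\delta$. We prove the following claim by induction on $j\ge0$.

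*Claim.* For each linear projection $\Pi$ onto $\mathcal R$, not necessarily orthogonal, there are $C',s'>0$, depending only on $j$, $\Pi$ and the problem, with the following property. If $\delta\le s'$ and $x\in\mathcal R\cap\mathbb B_{s'}$, then some $y\in S$ satisfies
$$|y|\le C'(|x|+\delta),\qquad|\Pi y-x|\le C'\delta^{1-2^{-j}}.$$

For $j=0$, take $y=0$. For the inductive step, note that $A\mathcal R=\mathcal R$, so $\Pi'=A^{-d}\Pi A^d$ is also a projection onto $\mathcal R$. Apply the claim for $j$ to $\Pi'$ and $z=A^{-d}x$, obtaining $y$. Put $v=z-\Pi'y\in\mathcal R$. With constants that now depend on $j$ and $\Pi$, and for small $s'$,
$$|v|\le C\delta^{1-2^{-j}},\qquad|y|+|v|\le C(|x|+\delta)\le s_1.$$
Moreover, $\Pi A^d(y+v)=A^d\Pi'(y+v)=A^dz=x$. The last statement of Lemma 3 provides $y'\in S$ with
$$|y'-A^d(y+v)|\le C\big(\delta+\sqrt{\delta|v|}\big).$$
Hence $|\Pi y'-x|\le C\delta^{1-2^{-j-1}}$ and $|y'|\le C(|x|+\delta)$. This proves the claim for $j+1$.

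Now take $\Pi$ orthogonal and $j\ge1$. For small $\mu$, the annulus $\{x\in\mathcal R:s'/2\le|x|\le s'\}$ is covered by balls of radius $C'\delta^{1-2^{-j}}$, centered at projections of stored states of norm at least $s'/4$. Each trajectory has at most $C_j$ such states. Volume comparison in $\mathcal R$ gives
$$T_\infty(\mu,\eta)\ge c_j\,\mu^{-(1-2^{-j})r/2}.$$
Since $j$ is arbitrary, the proof is complete. ∎
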